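# On the Indistinguishability of Rewritten Text Without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees that repeated paraphrasing hides machine-generated text require the rewriting chain to mix, which can take exponentially long. We prove a guarantee with no mixing assumption. Suppose one sentence changes the human log-probability of a text by at most $b$, and the machine distribution has relative entropy $\Delta$ to the human one. After $e^{O(br)}\Delta$ passes of single-sentence rewriting, up to factors depending on $b$ and the accuracy, no detector that examines texts within $r$ edits of its input can appreciably exceed its worst-case false-positive rate. The bound involves neither the spectral gap nor the number of texts examined. It follows from a dimension-free structure theorem: every nearly stationary distribution of a Gibbs sampler is close to a mixture of exact Gibbs distributions whose scores equal the true score on entire Hamming balls. The exponent is optimal up to a constant for any rewriting algorithm. We also bound the speedup available to arbitrary multi-sentence kernels.

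## 1 Introduction

Paraphrasing is a standard attack on AI-text detectors, and its theory is built on total variation. A detector's true-positive rate exceeds its false-positive rate by at most the distance between the machine and human distributions (Sadasivan et al., 2023). Any remaining distance can be exploited with enough samples (Chakraborty et al., 2024). Ponde et al. (2026) show that a calibrated sentence-by-sentence rewriter drives this distance to zero, at a rate set by its spectral gap.

That gap can be exponentially small, and they identify bottlenecks as a limitation of their analysis. A rewriter caught behind a bottleneck stays far from human writing in total variation. But a detector must also find evidence of the discrepancy. This raises the question we study: how much rewriting is needed before no such evidence can be found, whether or not the chain has mixed?

We work in the model of Ponde et al. A detector may evaluate the scoring model on every text within $r$ sentence edits of its input, and may process the results without computational limits. We compare its detection rate with its largest false-positive rate over scoring models with bounded differences. In the worst case, the rewriting cost is governed by $r$. Our contributions are:

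- We show that a nearly stationary distribution is locally identical to a mixture of exact human distributions for other scores, with dimension-free error (Theorem 1).
- We deduce a rewriting rate with no spectral gap that holds against all radius-$r$ detectors at once (Theorem 2). We extend it to an estimated human parameter and to several responses to one prompt (Theorems 3–4).
- We prove that no human-preserving kernel changing $r$ of the $n$ sentences improves the gap by more than a factor $O(nr^3e^{3br})$, however it chooses its edits (Theorem 5).
- We give matching lower bounds (Theorem 6, Proposition 1). For large constant $b$, polynomially many score evaluations suffice in the worst case exactly when $r=O(\log n)$.

## 2 Related Work

**Paraphrasing and Mixing.** The watermark-removal theorem of Zhang et al. (2024) and the convergence theorems of Ponde et al. (2026) depend on the mixing of a rewriting process. Harel-Canada et al. (2025) report slow mixing in practice. Sana et al. (2026) study mixing under masked language models.

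**Tests for Unnormalized Models.** Besag and Clifford (1989), Chikina et al. (2017) and Dombowsky et al. (2026) use Markov chains to build tests that are valid without mixing. We bound the power of all local tests of this kind. That validity under every hypothesis can make a test manipulable is a theme of Sandroni (2003) in forecasting.

**Local Stationarity.** The closest work is that of Liu et al. (2024), which follows Balasubramanian et al. (2022). They show that randomly stopped chains dissipate little entropy, and our Lemma 2 is their argument in discrete time. They propose that properties holding for local reasons transfer to such chains, and verify this in several applications. Jayakumar et al. (2024) show that metastable distributions have nearly correct single-site conditionals. Theorem 1 controls a whole Hamming ball at once. It transfers every locally checkable property that holds for all scores with bounded differences, whatever the reason it holds.

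**Sumsets and Comparison.** Our main lemma adapts the proof by Petridis (2012) of the inequality of Plünnecke (1970). Max-convolution forms of sumset estimates are developed by Matolcsi et al. (2022). Tikhomirov and Youssef (2022) use log-Lipschitz envelopes in functional inequalities. Diaconis and Saloff-Coste (1993) compare chains by routing along paths, whose congestion can grow like $n^{\Omega(r)}$ for state-dependent $r$-site moves.

## 3 Setup

### 3.1 Scores and rewriting

A content class has admissible texts $\mathcal A=S_1\times\cdots\times S_n$, where the finite set $S_i$ lists the phrasings of sentence $i$. Let $d$ be Hamming distance. For a score $L:\mathcal A\to\mathbb R$ and $\beta>0$, put $\pi_{L,\beta}\propto e^{\beta L}$. For $B>0$, let
$$\mathcal L_B=\{L:\ |L(y)-L(z)|\le B\,d(y,z)\text{ for all }y,z\}.$$

**Assumption 1.** In every class, the human distribution is $P_H=\pi_{L,\beta_H}$ for a score $L\in\mathcal L_B$. The parameter $\beta_H>0$ is shared.

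This is the shared-parameter model of Ponde et al., with their bounded-difference condition imposed on all classes. The machine distribution $P_M$ is arbitrary.

Let $K_i$ resample sentence $i$ from its conditional law under $\pi_{L,\beta}$, and let $K=\frac1n\sum_iK_i$. The rewriting kernel $T_\beta$ proposes a move from $K$ and accepts it with a symmetric probability $O(y,z)$. It satisfies detailed balance for $\pi_{L,\beta}$.

**Assumption 2.** There is $a>0$ with $O(y,z)\ge a$ whenever $d(y,z)=1$.

We stop after a uniformly random number of updates below $k$. The output has law
$$Q_k=\frac1k\sum_{t=0}^{k-1}P_MT_\beta^t .$$
A *pass* is $n$ updates. We write $\Delta=\mathrm{KL}(P_M\|\pi_{L,\beta})$, which is at most $\log|\mathcal A|+\beta Bn$. With several classes, $n$ and $\Delta$ denote the largest values.

### 3.2 Detectors

A detector $\mathsf D$ receives $p$ texts and oracle access to the scores of their classes. It then decides whether to flag the collection. It may be randomized, adaptive and computationally unbounded. It has *radius $r$* if it evaluates scores only within distance $r$ of its inputs.

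Fix $B'\ge B$. A *null experiment* assigns each class a score $L'\in\mathcal L_{B'}$, draws the inputs independently from the corresponding laws $\pi_{L',\beta_H}$, and answers queries with $L'$. The *false-positive rate* $\alpha(\mathsf D)$ is the supremum of the flagging probability over null experiments. A test with level $\alpha$ for every score has $\alpha(\mathsf D)\le\alpha$ for all $B'$.

We also allow detectors that run Markov chains. Such a detector keeps a list of *anchors*, beginning with its inputs. It may append anchors by any rule and query within distance $r$ of any anchor. It has *load $q\ge1$* if, in every null experiment, each text $y$ is listed at most $q\,\pi_{L',\beta_H}(y)$ times in expectation per input from its class.

An ordinary radius-$r$ detector has load $1$. A Besag–Clifford test using $q-1$ Gibbs updates has radius $1$ and load $q$.

## 4 Indistinguishability of Repeated Rewriting

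### 4.1 Local realization by another score

For a distribution $\mu$ on $\mathcal A$, define
$$\Psi(\mu)=\sum_{i=1}^n\mathrm{KL}(\mu\|\mu K_i).$$
This measures the error in the single-sentence conditionals of $\mu$. It can be tiny even when $\mu$ and $\pi_{L,\beta}$ are almost disjoint.

For a second score $L'$, let $\mathrm{Bad}(L')$ be the set of texts $y$ such that $L'(z)\ne L(z)$ for some $z$ with $d(y,z)\le r$. With the convention $2/0=\infty$, set
$$J=1+\min\Big\{2n,\ \frac{2}{\beta(B'-B)}\Big\}.$$

**Theorem 1 (Local realization).** *Let $L\in\mathcal L_B$, let $\mu$ be any distribution on $\mathcal A$, and put*
$$\eta=10\,J\,e^{\beta(B+B')r}\sqrt{\Psi(\mu)}.$$
*There is a random score $L'\in\mathcal L_{B'}$ such that*
$$\mathrm{TV}\big(\mu,\ \mathbb E\,\pi_{L',\beta}\big)\le\eta,\qquad \mathbb E\,\pi_{L',\beta}\big(\mathrm{Bad}(L')\big)\le2\eta .$$

See Appendix A for the proof.

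A sample from $\mu$, together with every score in its ball, is therefore nearly what a detector sees in a mixture of null experiments. For $B'=2B$, the constant depends on neither $n$ nor the sets $S_i$. For $B'=B$, the new score lies in the original class, at the cost of a factor $2n+1$.

The ball can contain about $\binom nr\max_i|S_i|^r$ texts, and the theorem asserts exact agreement on all of them. The following lemma avoids a union bound over the ball. Call $G\ge0$ *$b$-regular* if $G(z)\ge e^{-b}G(y)$ whenever $d(y,z)=1$. Write $\|g\|=\sum_y|g(y)|$ and
$$(\mathsf M_bg)(z)=\max\Big\{g(z),\ e^{-b}\max_{d(y,z)=1}g(y)\Big\}.$$

**Lemma 1 (Regularization).** *For every $g_0:\mathcal A\to[0,\infty)$ and $b'\ge b\ge0$, there is a $b'$-regular $G$ with*
$$\|G-g_0\|\le\min\Big\{2n,\frac2{b'-b}\Big\}\,\|\mathsf M_bg_0-g_0\|.$$

### 4.2 A rate without the spectral gap

Rewriting makes $\Psi$ small regardless of bottlenecks.

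**Lemma 2 (Entropy dissipation).** *Under Assumption 2, $\Psi(Q_k)\le n\Delta/(ak)$.*

Accordingly, define
$$\eta_k(\beta)=10\,J\,e^{\beta(B+B')r}\sqrt{\frac{n\Delta}{ak}}.$$

**Theorem 2 (Indistinguishability without mixing).** *Under Assumptions 1–2, rewrite independent machine responses from $p$ distinct classes at $\beta=\beta_H$. Every detector of radius $r$ and load $q$ satisfies*
$$\Pr\{\mathsf D\text{ flags}\}\le\alpha(\mathsf D)+3pq\,\eta_k(\beta_H).$$

Both statements are proved in Appendix B.

For $B'=2B$ and $b=\beta_HB$, the excess is at most $\epsilon$ once the number of passes satisfies
$$\frac kn\ \ge\ 900\Big(1+\frac2b\Big)^2\,\frac{p^2q^2}{a\,\epsilon^2}\;e^{6br}\,\Delta. \tag{1}$$
The rewriter needs no knowledge of the detector. The length of the text and the number of phrasings enter the right side only through $\Delta$.

## 5 Finite-Sample Guarantees

### 5.1 An estimated human parameter

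Suppose $\beta_H$ is interior to a compact interval $I\subset(0,\infty)$. Let $\widehat\beta_m\in I$ be the pseudolikelihood estimate from $m$ i.i.d. pairs of a class and a human text. Consider the conditional variance of the score when a uniformly chosen sentence of such a text is resampled at $\beta$. Let $\kappa$ be the infimum over $\beta\in I$ of its expectation, and assume $\kappa>0$. Ponde et al. (2026, Theorem 2 and its proof) show that
$$\mathbb E|\widehat\beta_m-\beta_H|^2\le \frac{4B^2}{m\kappa^2}. \tag{2}$$

**Theorem 3 (Calibrated rewriting).** *If the rewriter in Theorem 2 runs at $\widehat\beta_m$, then*
$$\Pr\{\mathsf D\text{ flags}\}\le\alpha(\mathsf D)+3pq\Big(\sup_{\beta\in I}\eta_k(\beta)+\frac{nBB'}{2\kappa\sqrt m}\Big).$$

A larger radius thus calls for more rewriting, but no more human data.

### 5.2 Several responses to one prompt

Responses to the same prompt must all be explained by one score. Selecting them from a modest pool achieves this.

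**Theorem 4 (One prompt).** *Under Assumptions 1–2, fix a class, let $\pi_{\min}=\min_yP_H(y)$, and let $0<\delta<1$. Draw*
$$N\ge8\log(4/\pi_{\min})\,\big(p+4\log(1/\delta)\big)$$
*independent texts from $Q_k$ at $\beta_H$. Given a detector of radius $r$ and load $q$, submit the ordered selection of $p$ pool entries that it is least likely to flag. Then*
$$\Pr\{\mathsf D\text{ flags}\}\le\alpha(\mathsf D)+12pq\,\eta_k(\beta_H)+\delta .$$

Appendix B proves both theorems. The selection in Theorem 4 uses the detector, and we do not claim that it is computationally efficient.

## 6 Limits of Faster Rewriting

### 6.1 Multi-sentence kernels

Ponde et al. also consider learned kernels that preserve human writing and contract total variation. Such a kernel might inspect the whole text and choose several coordinated edits. Lemma 1 limits what it can gain.

For a kernel $T$ preserving $\pi$, let $\mathcal E_T(f)=\frac12\mathbb E(f(X)-f(Y))^2$, where $X\sim\pi$ and $Y\sim T(X,\cdot)$. Its gap is $\gamma(T)=\inf_f\mathcal E_T(f)/\mathrm{Var}_\pi f$.

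**Theorem 5 (Comparison).** *Let $\pi$ be a $b$-regular distribution with Gibbs kernel $K$. Let $T$ be any kernel, reversible or not, that preserves $\pi$ and changes at most $r\ge1$ sentences per step. For an absolute constant $C$ and all $f$,*
$$\mathcal E_T(f)\le C\,n\,r^3e^{3br}\,\mathcal E_K(f).$$
*If $T^\ell$ contracts total variation by a factor $\rho<1$, then*
$$\gamma(K)\ge\frac{1-\rho}{2C\ell^2nr^3e^{3br}}.$$

See Appendix C for the proof. For constant $b$, if any such kernel with $r=O(\log n)$ mixes in polynomial time, single-sentence rewriting already has an inverse-polynomial gap.

### 6.2 Lower bounds

The exponential factor in (1) is necessary for every algorithm, including those that know the detector and make nonlocal moves.

**Theorem 6 (Dependence on the radius).** *There are absolute constants $c,C>0$ such that the following holds whenever $b=\beta_HB\ge C$ and $n\ge r\ge C$. There are a class with $n$ sentences, each with at most $2^b$ phrasings, and a deterministic one-text detector of radius $r$ and running time $\mathrm{poly}(n,b)$, such that:*

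1. *For every real-valued score, the detector flags human text with probability at most $1/100$.*
2. *For every randomized rewriter making at most $e^{cbr}$ score evaluations, there is $L\in\mathcal L_B$ for which its output is flagged with probability at least $1-e^{-cbr}$.*

*The rewriter may receive any additional input that is independent of $L$.*

The linear dependence on $\Delta$ is also necessary for the Gibbs rewriter, up to a logarithm.

**Proposition 1 (Dependence on $\Delta$).** *Let $\mathcal A=\{0,1\}^n$, $\beta_H=40$ and $O\equiv1$. There are $L\in\mathcal L_3$, a machine distribution with $\Delta=O(n)$, and a radius-one detector of level $1/100$ for every score. With probability $1-o(1)$, this detector flags every text produced in the first $\Omega(n/\log n)$ passes.*

Appendix D contains both constructions.

## 7 Discussion and Limitations

Convergence and indistinguishability can occur on very different time scales. Take Theorem 6 with $r=n$ and constant $b$. The rewritten text stays at total variation distance at least $0.98$ from human writing for exponentially long. By Theorem 2, it nevertheless passes every valid detector of logarithmic radius after polynomially many updates.

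The guarantee is relative to a detector's worst-case false-positive rate. It is uninformative for a fixed perplexity threshold, whose validity rests on outside knowledge of typical human scores. It gives only exponential bounds for detectors that alter a constant fraction of the text, as DetectGPT does (Mitchell et al., 2023). We use the product structure of $\mathcal A$, bounded score differences, and acceptance probabilities bounded away from zero. We have not determined the best constant in the exponent or the optimal dependence on $p$, $q$ and $\epsilon$.

## A Technical Results for Local Realization

### A.1 Proof of Lemma 1

Identify each $S_i$ with a cyclic group, and write $\mathsf M=\mathsf M_b$. Then $\mathsf Mg$ is the pointwise maximum of $g$ and the functions $e^{-b}g(\cdot-u)$, where $u$ has exactly one nonzero coordinate. The operator $\mathsf M$ is monotone and commutes with translations and positive scalings. Moreover,
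$$\mathsf M(g\vee h)=\mathsf Mg\vee\mathsf Mh,\qquad \mathsf M(g\wedge h)\le\mathsf Mg\wedge\mathsf Mh .$$
For $\theta>0$, the functional $\Phi(g)=\|\mathsf Mg\|-(1+\theta)\|g\|$ on nonnegative functions therefore satisfies
$$\Phi(g\vee h)+\Phi(g\wedge h)\le\Phi(g)+\Phi(h). \tag{3}$$

Call $g$ *tight* if $\Phi(g)\le\Phi(h)$ for all $0\le h\le g$. For tight $g$, (3) gives $\Phi(g\vee h)\le\Phi(h)$ for every $h\ge0$. Hence, if $g_1,g_2$ are tight and $0\le h\le g_1\vee g_2$, then
$$\Phi(g_1\vee g_2)=\Phi(g_1\vee g_2\vee h)\le\Phi(g_2\vee h)\le\Phi(h).$$
So maxima of tight functions are tight. Translates and positive multiples of tight functions are also tight. It follows that $\mathsf M$ preserves tightness.

Let $g$ minimize $\Phi$ over the compact set $\{0\le g\le g_0\}$. Then $g$ is tight, and so is every $\mathsf M^sg$. Put $d_s=\|\mathsf M^sg-\mathsf M^{s-1}g\|$ and $\delta=\|\mathsf Mg_0-g_0\|$. The inequalities $\Phi(g)\le\Phi(g_0)$ and $\Phi(\mathsf M^sg)\le\Phi(\mathsf M^{s-1}g)$ rearrange to
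$$d_1+\theta\|g_0-g\|\le\delta,\qquad d_{s+1}\le(1+\theta)d_s. \tag{4}$$

Define $G(z)=\max_ye^{-b'd(y,z)}g(y)$. This function is $b'$-regular and $G\ge g$. Let $\lambda=e^{-(b'-b)}$. If the maximum at $z$ is attained at distance $s\le n$, then
$$G(z)\le\lambda^s\mathsf M^sg(z)\le g(z)+\sum_{j=1}^n\lambda^j(\mathsf M^jg-\mathsf M^{j-1}g)(z).$$
Consequently,
$$\|G-g_0\|\le\|g_0-g\|+d_1\sum_{j=1}^n\lambda^j(1+\theta)^{j-1}.$$

For $\theta=1/n$, the sum is at most $(e-1)n$, so (4) bounds the right side by $2n\delta$. If $b'>b$, we may instead take $\theta=(b'-b)/2$. Then $\lambda\le(1+\theta)^{-2}$, the sum is at most $1/\theta$, and (4) gives the bound $\delta/\theta$. ∎

### A.2 Proof of Theorem 1

Write $\pi=\pi_{L,\beta}$, $b=\beta B$, $b'=\beta B'$ and $\Psi=\Psi(\mu)$. If $\Psi>1$, then $\eta>1$ and $L'=L$ works. Assume $\Psi\le1$.

**Level sets.** Let $f=\mu/\pi$ and $f_i=K_if$. The function $f_i$ is the density of $\mu K_i$ and does not depend on coordinate $i$. Put $h=\max_i|\sqrt f-\sqrt{f_i}|$. The inequality $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2\le\mathrm{KL}(P\|Q)$ gives $\mathbb E_\pi h^2\le\Psi$. For $t>0$, define
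$$A_t=\{f>t\},\qquad C_t=\big\{y:\ \mathbf 1\{f(y)>t\}\ne\mathbf 1\{f_i(y)>t\}\text{ for some }i\big\}.$$
Every $f_i$ lies between $f-2h\sqrt f$ and $f+2h\sqrt f+h^2$. By Cauchy–Schwarz,
$$\int_0^\infty\pi(C_t)\,dt\le\mathbb E_\pi\big[4h\sqrt f+h^2\big]\le5\sqrt\Psi. \tag{5}$$

**Regularizing one level.** Fix $t$ with $A=A_t\neq\emptyset$, and write $C=C_t$. Suppose $y\in A\setminus C$ and $z\notin A$ differ only in coordinate $i$. Then $f_i(z)=f_i(y)>t\ge f(z)$, so $z\in C$. Thus every neighbor of $A\setminus C$ outside that set lies in $C$.

Let $g_0=\pi\mathbf 1_{A\setminus C}$. Since $\pi$ is $b$-regular, $\mathsf M_bg_0\le\pi$. Hence $0\le\mathsf M_bg_0-g_0\le\pi\mathbf 1_C$, and Lemma 1 gives a $b'$-regular $G$ with
$$e_t:=\|G-\pi\mathbf 1_A\|\le J\pi(C_t). \tag{6}$$

**Constructing the score.** Put $\Lambda=2e^{(b+b')r}$, $\xi_t=\Lambda e_t/\pi(A_t)$ and $\pi_t=\pi(\cdot\mid A_t)$. We construct $L_t\in\mathcal L_{B'}$ with
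$$\mathrm{TV}(\pi_t,\pi_{L_t,\beta})\le\xi_t,\qquad\pi_{L_t,\beta}(\mathrm{Bad}(L_t))\le2\xi_t. \tag{7}$$
If $G\equiv0$, then $\xi_t\ge2$ and we take $L_t=L$. Otherwise $G$ is positive everywhere, and we set
$$w=\min\{\pi,\Lambda G\},\qquad L_t=L+\beta^{-1}\log(w/\pi).$$
As a minimum of $b'$-regular functions, $w$ is $b'$-regular. Since $\beta L_t-\log w$ is constant, $L_t\in\mathcal L_{B'}$ and $\pi_{L_t,\beta}=w/\|w\|$.

Let $\Gamma=\{G\ge\pi/2\}$. If $y\in\Gamma$ and $d(y,z)\le r$, then
$$G(z)\ge e^{-b'r}\pi(y)/2\ge\pi(z)/\Lambda,$$
so $L_t(z)=L(z)$. Therefore $\mathrm{Bad}(L_t)\subseteq\Gamma^c$. Also $\pi(A\setminus\Gamma)\le2\sum_A|G-\pi|$, which yields
$$\|w-\pi\mathbf 1_A\|\le\pi(A\setminus\Gamma)+\Lambda\sum_{A^c}G\le\Lambda e_t .$$
Nonzero nonnegative functions satisfy $\mathrm{TV}(u/\|u\|,v/\|v\|)\le\|u-v\|/\|u\|$. This proves the first part of (7). The second follows from the first and $\pi_t(\Gamma^c)\le\xi_t$.

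**Averaging.** Draw $t$ with density $\pi(A_t)$, which integrates to $\mathbb E_\pi f=1$, and put $L'=L_t$. Only finitely many pairs $(A_t,C_t)$ occur, so $L'$ may be taken to have finitely many values. We have $\mathbb E\pi_t=\mu$, and (5)–(6) give $\mathbb E\xi_t\le\eta$. Averaging (7) finishes the proof. ∎

## B Technical Results for Repeated Rewriting

### B.1 Proof of Lemma 2

Write $\pi=\pi_{L,\beta}$. For any $\nu$, the chain rule gives
$$\mathrm{KL}(\nu\|\pi)=\mathrm{KL}(\nu\|\nu K_i)+\mathrm{KL}(\nu K_i\|\pi).$$
If $a<1$, then $T_\beta=aK+(1-a)T'$, where $T'$ uses the symmetric acceptance rule $(O-a)/(1-a)$ and so preserves $\pi$. If $a=1$, then $T_\beta=K$. Convexity and data processing give
$$\mathrm{KL}(\nu T_\beta\|\pi)\le\mathrm{KL}(\nu\|\pi)-\frac an\Psi(\nu).$$
Summing along the chain yields $\sum_{t<k}\Psi(P_MT_\beta^t)\le n\Delta/a$. Joint convexity of relative entropy makes $\Psi$ convex, and the claim follows. ∎

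### B.2 Proof of Theorem 2

Write $\eta=\eta_k(\beta_H)$. Independently for each class $j$, draw $L_j'$ from Theorem 1 with $\mu=Q_k$, and then draw $Y_j'\sim\pi_{L'_j,\beta_H}$. Consider three runs of the detector:

1. inputs $Y'_j$, with queries answered by $L_j'$;
2. the same inputs and random coins, with queries answered by the true scores;
3. the rewritten texts, with queries answered by the true scores.

Conditionally on the scores $L'_j$, run 1 is a null experiment. It therefore flags with probability at most $\alpha(\mathsf D)$.

Runs 1 and 2 are identical unless run 1 lists an anchor in some $\mathrm{Bad}(L_j')$. By the load condition, Theorem 1 and Lemma 2, this has probability at most
$$q\sum_j\mathbb E\,\pi_{L_j',\beta_H}(\mathrm{Bad}(L_j'))\le2pq\eta .$$
The inputs of runs 2 and 3 are within $p\eta$ in total variation. Adding the three terms and using $q\ge1$ proves the theorem. ∎

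### B.3 Proof of Theorem 3

Ponde et al. (2026, Lemma 1) show that $\mathrm{TV}(\pi_{L',\beta},\pi_{L',\beta'})\le\sigma|\beta-\beta'|/2$ on $I$, where $\sigma^2=\sup_{\beta\in I}\mathrm{Var}_{\pi_{L',\beta}}L'$. A score in $\mathcal L_{B'}$ has range at most $nB'$, so $\sigma\le nB'/2$.

Condition on the calibration sample and apply Theorem 1 at $\widehat\beta_m$. Replacing $\pi_{L',\widehat\beta_m}$ by $\pi_{L',\beta_H}$ increases each of its bounds by at most $\zeta=nB'|\widehat\beta_m-\beta_H|/4$. Appendix B.2 now applies with $\eta=\eta_k(\widehat\beta_m)+\zeta$. By (2), $\mathbb E\zeta\le nBB'/(2\kappa\sqrt m)$. ∎

### B.4 Proof of Theorem 4

We may assume $\eta=\eta_k(\beta_H)<1$. Use the notation of Appendix A.2 with $\mu=Q_k$, and put $\theta=1/(4\log(4/\pi_{\min}))$. The random level $t$ has density $\pi(A_t)\le1$, supported in $(0,1/\pi_{\min})$. Each of the following events has probability at most $1/4$:

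- $t<1/4$;
- $t\ge1/4$ and $t\pi(A_t)<\theta$, by integrating $\theta/t$;
- $\xi_t>4\eta$, by Markov's inequality.

Fix a level outside all three events. Then $Q_k\ge t\pi\mathbf 1_{A_t}\ge\theta\pi_t$. We can therefore generate the pool by marking each entry independently with probability $\theta$, and drawing the marked entries from $\pi_t$.

Since $N\theta\ge2p+8\log(1/\delta)$, a Chernoff bound shows that at least $p$ entries are marked, except with probability $\delta$. Given the marks, the first $p$ marked entries are i.i.d. from $\pi_t$. Apply the argument of Appendix B.2 with the single score $L_t$ and the bounds (7). It shows that these entries are flagged with probability at most $\alpha(\mathsf D)+3pq\xi_t$. The optimal selection does at least as well. ∎

## C Technical Results for Multi-Sentence Kernels

We prove Theorem 5. Let $X\sim\pi$, $Y\sim T(X,\cdot)$ and $h=\max_i|f-K_if|$. We first show that, for every $\lambda>0$,
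$$\Pr\{|f(X)-f(Y)|>20r\lambda\}\le3000\,re^{3br}\,\pi\{h>\lambda\}. \tag{8}$$

Let $E=\{h>\lambda\}$. Adjacent texts outside $E$ have $f$-values within $2\lambda$, because they share the value of some $K_if$. Partition $\mathbb R$ into intervals of length $10r\lambda$. Let $R$ be the union of a random collection containing each interval independently with probability $1/2$. With $c=b+1/r$, put
$$g_0=\pi\,\mathbf 1_{E^c}\exp\Big(-\frac{c}{2\lambda}\operatorname{dist}(f,R)\Big).$$
Then $\mathsf M_{b+c}g_0=g_0$ outside $E$, and $\mathsf M_{b+c}g_0\le\pi$ on $E$. For $b'=b+c+2/r$, Lemma 1 gives a $b'$-regular $G$ with $\|G-g_0\|\le r\pi(E)$. Define
$$u=\tfrac14e^{-(b+b')r}=\tfrac14e^{-3br-3},\qquad F=E\cup\{|G-g_0|\ge u\pi\}.$$
Then $\pi(F)\le(1+r/u)\pi(E)\le82re^{3br}\pi(E)$.

Suppose $d(x,y)\le r$ and
$$f(x)\in R,\qquad\operatorname{dist}(f(y),R)\ge10r\lambda. \tag{9}$$
If $x\notin F$, then $G(x)\ge\pi(x)/2$, and regularity gives $G(y)\ge2u\pi(y)$. But $g_0(y)\le e^{-5br-5}\pi(y)\le u\pi(y)$, so $y\in F$. Hence (9) forces $x\in F$ or $y\in F$.

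If $|f(x)-f(y)|>20r\lambda$, the interval containing $f(x)$ is neither the interval containing $f(y)$ nor adjacent to it. So (9) holds with probability at least $1/16$. Take $R$ independent of $(X,Y)$. Both $X$ and $Y$ have law $\pi$, so the left side of (8) is at most $32\,\mathbb E\pi(F)$. This proves (8).

Integrating (8) against $2\lambda\,d\lambda$ gives $\mathcal E_T(f)\le Cr^3e^{3br}\mathbb E_\pi h^2$. The first claim follows from
$$\mathbb E_\pi h^2\le\sum_i\mathbb E_\pi(f-K_if)^2=n\,\mathcal E_K(f).$$

For the second claim, let $P=T^\ell$, with adjoint $P^*$ in $L^2(\pi)$. The reversible kernel $P^*P$ contracts total variation by $\rho$, so its eigenvalues on mean-zero functions are at most $\rho$. For a stationary $T$-chain and mean-zero $f$,
$$(1-\rho)\mathrm{Var}_\pi f\le\mathbb E_\pi[f^2-(Pf)^2]=\mathbb E\,\mathrm{Var}(f(X_\ell)\mid X_0)\le\mathbb E(f(X_\ell)-f(X_0))^2 .$$
By Cauchy–Schwarz, the last term is at most $2\ell^2\mathcal E_T(f)$. Now apply the first claim. ∎

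## D Technical Results for the Lower Bounds

### D.1 Proof of Theorem 6

It suffices to treat $n=r$. Additional binary positions are ignored by the hard scores and held fixed by the detector, and part 1 then follows by conditioning on them. Comparisons of scores have unit cost.

The detector will check a certificate that its input has many alternatives of at least equal probability. The certificate hides which alternatives lead toward texts that pass.

**Encoding.** There is an absolute $\gamma\in(0,1)$ such that, for all large $r$, some binary code of length $r$ carries at least $\gamma r$ message bits and corrects $\rho=\lceil\gamma r\rceil+1$ errors, with polynomial-time encoding and decoding (Spielman, 1996, after padding).

Let $s=\lfloor\gamma b\rfloor$ and $S_i=\{0,1\}^s$. Stacking $s$ binary codewords gives an efficiently decodable code in $\mathcal A$ with distance greater than $2\rho$. Set $\ell=\lfloor\gamma rs/3\rfloor=\Theta(br)$. The code has at least $2^{3\ell}$ words.

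Call the elements of $V=\{0,1\}^\ell$ *names*, and let $\mathbb F$ be the field of order $2^{2\ell}$. Reserve a codeword $c_v$ for each name. Reserve one more codeword for each bit of the following tables:

- a pair of names $e(v,j)$, for each $v\in V$ and $1\le j\le400$;
- an *owner* $(v,j)$, for each unordered pair of names;
- a *label* $x(v)\in\mathbb F^{2\ell+1}$, for each $v\in V$.

For large $\ell$, addresses of $3\ell$ bits suffice. Every score determines such tables: a bit is $1$ if its codeword has positive score.

Encode an unordered pair $e=\{v,v'\}$ of distinct names as a nonzero $\hat e\in\mathbb F$ by sorted concatenation. Call $e$ *certified* if
$$x(v)+x(v')=(\hat e,\hat e^2,\dots,\hat e^{2\ell+1}). \tag{10}$$

**The detector.** It flags $y$ if either rule applies.

- **Rule 1.** $L(c_0)\ge L(y)+B(\rho-1)$.
- **Rule 2.** $y=c_v+u$, where $u$ has at most $\rho$ nonzero coordinates. Moreover, for every $j$, the pair $e(v,j)$ is certified, has owner $(v,j)$, and satisfies $L(c_{v'}+u)\ge L(y)$ for both of its members $v'$.

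Both rules can be checked in polynomial time.

**False positives.** Fix any score and let $\pi=\pi_{L,\beta_H}$. Rule 1 flags mass at most $2^{sr}e^{-b(\rho-1)}\le(2/e)^{sr}\le1/200$.

For Rule 2, consider the graph of certified pairs. Around a cycle, the left sides of (10) sum to zero. Any $2\ell+1$ distinct right sides are linearly independent, by the Vandermonde determinant. So the graph has no cycle of length at most $2\ell+1$.

A subgraph of minimum degree three would then have at least $3\cdot2^{\ell-1}>|V|$ vertices. Hence every subgraph has a vertex of degree at most two. By removing such vertices in turn, we assign each certified pair to one of its members so that each name receives at most two pairs.

Fix $u$. Each $v$ for which Rule 2 flags $c_v+u$ owns 400 certified pairs, and no pair has two owners. Charging each pair to its assigned member gives
$$400\sum_{v\text{ flagged}}\pi(c_v+u)\le2\sum_{v'\in V}\pi(c_{v'}+u).$$
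The decoding balls are disjoint. Summing over $u$ shows that Rule 2 flags mass at most $1/200$, which proves part 1.

**Hard scores.** Let $D=\lfloor\ell/20\rfloor$. Take $2^D$ complete $400$-ary trees of depth $D$. They have at most $2^{\ell/2+1}$ nodes in total. Name the first root $0$, and give the other nodes distinct, uniformly random nonzero names.

Each non-root node independently chooses a uniformly random root as its *decoy*. For a non-leaf $v$, let $e(v,j)$ consist of the $j$th child of $v$ and that child's decoy, stored in sorted order. Record $(v,j)$ as its owner. Give the roots independent uniform labels. Each non-root belongs to exactly one pair, and we define its label by (10). All other table entries are zero.

Set $L(y)=B(\rho-d(y,c_v))$ within distance $\rho$ of $c_v$, for each used name $v$. Set $L=B$ at codewords storing a bit $1$, and $L=0$ elsewhere. Then $L\in\mathcal L_B$.

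Rule 1 flags every text outside the balls of used names. Rule 2 flags every text in the ball of a non-leaf. An unflagged output therefore decodes to the name of a leaf.

**Finding a leaf is hard.** We use a random-naming argument in the style of Childs et al. (2003). Give the rewriter $Q$ queries of two stronger types. A name query reports whether the name is used, its label, its 400 pairs, and the labels of their members. A pair query reports the owner. Each score evaluation can be answered from one such query.

A node is *known* if it is the first root or has appeared in an answer. Stop at the first of these events:

- (i) the rewriter submits a used but unknown name, in a query or as its output;
- (ii) a newly revealed pair has a decoy that is already known;
- (iii) a leaf becomes known.

An unflagged output requires one of them.

Before stopping, queries involving unknown names return only empty entries. Pair queries on known names reveal nothing new, because a non-root becomes known only together with its unique pair.

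Sample the instance as it is revealed. The names of unknown nodes remain a uniform injection into the names not yet seen. The labels of unknown roots remain independent and uniform, since no revealed label depends on them. For $Q\le2^{D/4}$, event (i) thus has probability $O(Q2^{-\ell/2})$. At most $400Q$ decoys are revealed, so event (ii) has probability $O(Q^22^{-D})$.

When (ii) does not occur, a new pair consists of two uniform unseen names, with labels uniform subject to (10). This law is symmetric between child and decoy. Until stopping, the interaction can therefore be coupled with an ideal one, defined as follows. Unknown names are reported unused. Every known node yields 400 fresh pairs. An independent, hidden fair coin designates the child in each pair.

In the ideal interaction, the rewriter's view is independent of the coins. A known node has depth $D$ only if the last $D$ steps on its discovery path all led to children. There are $O(Q)$ known nodes, so event (iii) has probability $O(Q2^{-D})$.

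For $Q\le2^{D/4}$, the total is $O(2^{-D/2})$. Since $D=\Theta(br)$, averaging over the instance gives a fixed score satisfying part 2. ∎

### D.2 Proof of Proposition 1

Form $M=\lfloor n/\ell\rfloor$ blocks of $\ell=\lceil400\log n\rceil$ positions, ignoring any remainder. Let $x_j$ be the fraction of ones in block $j$, and set $x_0=1$ and $x_{M+1}=0$. Define
$$L=\ell\sum_{j=1}^M(2x_{j-1}-1)x_j .$$
Changing a zero to a one in block $j$ raises $L$ by $h_j=2x_{j-1}-1+2x_{j+1}\in[-1,3]$. Thus $L\in\mathcal L_3$. Let $P_M$ be the point mass at the all-zero text, so that $\Delta=O(n)$.

**The detector.** Let $j(y)$ be the largest $j\le M$ with $x_j\ge3/5$. Flag $y$ if $j(y)<M$ and changing any single zero in block $j(y)+1$ raises the score by at least $1/5$. For the score above, this flags every text with $x_M<3/5$.

For an arbitrary score, a flagged $y$ has at least $2\ell/5$ such neighbors $z$, each with $\pi(z)\ge e^8\pi(y)$. The changed position lies in block $j(z)$ or $j(z)+1$, so each $z$ arises from at most $2\ell$ flagged texts. The flagged mass is therefore at most $5e^{-8}<1/100$.

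**The last block fills slowly.** Generate each update from a uniform position and a uniform $U\in[0,1]$. Write a one exactly when $U$ is below the conditional probability of a one. Call a position *excited* if it has been updated and its latest update had $U<1/32$.

With probability $1-O(1/n)$, both of the following hold throughout the first $n^2$ updates:

- every block has at most $\ell/16$ excited positions;
- every block receives at most $\ell/16$ updates in any $\lfloor n/32\rfloor$ consecutive steps.

Indeed, each count has mean at most $\ell/32$. A Chernoff bound, applied conditionally on the chosen positions in the first case, bounds each failure probability by $e^{-\ell/96}\le n^{-4}$. There are $O(n^3)$ counts.

For $j\ge1$, let $\tau_j$ be the first time that some block $i\ge j$ has $x_i>1/8$. Through time $\tau_j$, every update in a block $i>j$ has $h_i\le-1/2$. All ones in that block are then excited, so $x_i\le1/16$. To exceed $1/8$, the block needs more than $\ell/16$ further updates. Hence $\tau_{j+1}\ge\min\{n^2,\tau_j+\lfloor n/32\rfloor\}$.

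It follows that $\tau_M\ge(M-1)\lfloor n/32\rfloor=\Omega(n^2/\log n)$. Every text before time $\tau_M$ is flagged. ∎
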